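# A Closed-Form Encoder for Universal Approximation with Interval Quasimetric Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Isola proved that Interval Quasimetric Embeddings (IQEs) are universal. On an $n$-point quasimetric of treewidth $t$, IQE-maxmean is exact and IQE-sum attains distortion $\mathcal O(t\log^2 n)$. Their proof of the second claim imports an embedding theorem for random quasipartitions and then converts each quasipartition into latent vectors. We replace both steps with one explicit formula for the encoder, whose analysis uses only balanced separators and the triangle inequality. The proof is deterministic and self-contained. It also shows that a single IQE component with $n$ coordinates suffices.

**Keywords:** Quasimetrics, Universal Approximation, Distortion, Treewidth, Hub Labels

## 1. Introduction

A traveler describing a long trip rarely lists every street. It is usually enough to name a station on the way, the time needed to reach it, and the time from there to the destination. Such a description works even when the return trip is much slower, that is, when travel times form a *quasimetric*.

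Interval Quasimetric Embeddings (Wang and Isola, 2022b) model these distances as lengths of unions of intervals. The main theorem about them says that they approximate every finite quasimetric. Its difficult part is the $\mathcal O(t\log^2 n)$ distortion bound for IQE-sum, whose proof has three stages:

1. Cut the edges that leave random out-balls or enter random in-balls around separator vertices. Reachability in the remaining graph gives a random *quasipartition*, that is, a $\{0,1\}$-valued quasimetric.
2. Repeat at every distance scale, rounding short edges to zero, and mix the results.
3. Write each quasipartition as an order embedding, and encode it in unary as one IQE component.

The first two stages are due to Mémoli et al. (2018). An and Filtser (2026) save a logarithm by analyzing that construction more carefully. A proof through their result still has to build the quasipartitions and convert them into latents.

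In this paper, we write down the latents directly. Each point has a short list of stations, called *hubs*. Along an edge, every coordinate of our encoder can increase only through values crossed by the distance from one of these hubs. The intervals therefore overlap, and their union is short.

Section 2 fixes the definitions. Section 3 gives the encoder and the theorems. Appendix A explains where the formula comes from, and Appendix B contains the complete proofs.

## 2. Quasimetrics and Their Interval Embeddings

**Definition 1 (Quasimetric).** A quasimetric on $\mathcal X$ is a function $d\colon\mathcal X\times\mathcal X\to[0,\infty)$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z$.

Distances are finite, as in the theorems of Wang and Isola (2022b). A function $\hat d$ approximates $d$ with *distortion* at most $D$ if $\lambda d\le\hat d\le D\lambda d$ for some $\lambda>0$.

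**Treewidth.** A tree decomposition of a graph is a tree whose nodes carry sets of vertices, called bags. The ends of each edge share a bag, and the bags containing any one vertex form a nonempty subtree. The graph has treewidth at most $t$ if this is possible with bags of size at most $t+1$. Edge directions are ignored.

The treewidth of a finite quasimetric space $(\mathcal X,d)$ is the least treewidth of a weighted directed graph on $\mathcal X$ whose shortest-path distance is $d$ (Mémoli et al., 2018). We take weights to be nonnegative, so that distinct points may be at distance zero.

**IQEs.** Let $[p,q)=\{s:p\le s<q\}$, which is empty if $q\le p$. For latents $u,v\in\mathbb R^{k\times l}$, the $k$ IQE components are the Lebesgue measures

$$
d_i(u,v)=\Big|\bigcup_{j=1}^l\,[u_{ij},v_{ij})\Big|.
$$

The original definition uses the closed intervals $[u_{ij},\max(u_{ij},v_{ij})]$, which give the same measure. Each component satisfies the triangle inequality, because $[p,q)\subseteq[p,s)\cup[s,q)$ for all real $p,q,s$. The two models are

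$$
d_{\textsf{IQE-sum}}=\sum_{i=1}^k d_i,\qquad
d_{\textsf{IQE-maxmean}}=\alpha\max_i d_i+\frac{1-\alpha}{k}\sum_{i=1}^k d_i,\quad \alpha\in[0,1].
$$

Table 1 compares the routes to a distortion bound for IQE-sum.

| Route | Random cuts and reachability | Conversion into latents | IQE components | Distortion |
|---|---|---|---|---|
| Wang and Isola (2022b), via Mémoli et al. (2018) | Needed | Needed | One per quasipartition | $\mathcal O(t\log^2 n)$ |
| The same, via An and Filtser (2026) | Needed | Needed | One per quasipartition | $\mathcal O(t\log n)$ |
| **Hub encoder (this paper)** | None | None | One, of size $n$ | $\mathcal O(t\log^2 n)$ |

*Table 1: What each proof uses and what it yields.*

## 3. The Hub Encoder

Let $d$ be the shortest-path distance of a directed graph $G$ on $\mathcal X$, with $n$ vertices and treewidth $t$. Put $L=\lfloor\log_2 n\rfloor+1$.

**Hubs and Ranks.** Delete at most $t+1$ vertices so that every remaining connected piece has at most $n/2$ vertices. The deleted vertices receive rank $L$ and become hubs of every vertex. Repeat inside each piece with rank $L-1$, and so on. This is the usual separator hierarchy of distance labeling (Gavoille et al., 2004). It gives each vertex $x$ a rank $r(x)\in\{1,\dots,L\}$ and a hub set $H(x)$ with two properties, verified in Appendix B:

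- **(H1)** $x\in H(x)$ and $|H(x)|\le(t+1)L$.
- **(H2)** If $a$ and $b$ are adjacent and $z\in H(a)$, then $z\in H(b)$ or $r(z)<r(b)$.

**Encoder Coordinates.** There is one coordinate for each $w\in\mathcal X$:

$$
f_w(x)=\min_{z\in H(x)}c_w(z,x),\qquad\text{where}\quad
c_w(z,x)=\max\Big(\frac{d(w,z)}{r(z)},\ d(z,x)\Big).
\tag{1}
$$

In words, travel from $w$ to $x$ through a hub of $x$, discount the first leg by the rank of that hub, and pay for the more expensive leg. All $n$ coordinates go into the same IQE component.

### 3.1 Theoretical Results on Universal Approximation

**Theorem 2 (IQE Universal Approximation; Finite Case).** Let $(\mathcal X,d)$ be a quasimetric space with $n$ points and treewidth $t$.

- Some encoder $g\colon\mathcal X\to\mathbb R^{n\times1}$ represents $d$ exactly under IQE-maxmean with $\alpha=1$.
- The encoder $f\colon\mathcal X\to\mathbb R^{1\times n}$ in (1) satisfies, for all $x,y$,

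$$
\frac{d(x,y)}{L+1}\ \le\ d_{\textsf{IQE-sum}}\big(f(x),f(y)\big)\ \le\ (t+1)L\,d(x,y).
$$

In particular, for $n\ge2$, IQE-sum attains distortion at most $(t+1)L(L+1)=\mathcal O(t\log^2 n)$.

**Proof (Sketch).** For IQE-maxmean, take $g_w(x)=d(w,x)$. For IQE-sum, the coordinate $w=x$ alone gives the lower bound. On an edge $a\to b$, the interval of every coordinate lies inside $[d(z,a),d(z,b))$ for some $z\in H(a)$. There are at most $(t+1)L$ such intervals, each of length at most $d(a,b)$. ∎

Wang and Isola (2022b) state two companion results. Both follow from the encoder $g$, and we include them for completeness.

**Theorem 3 (IQE Universal Approximation; General Case).** Let $d$ be a continuous quasimetric on a compact space $\mathcal X$. Fix $\epsilon>0$ and $\alpha\in(0,1]$. For every large enough $m$, some continuous $g\colon\mathcal X\to\mathbb R^{m\times1}$ satisfies

$$
\big|d_{\textsf{IQE-maxmean}}(g(x),g(y))-d(x,y)\big|\le\epsilon\qquad\text{for all }x,y\in\mathcal X.
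$$

**Corollary 4 (Deep Norm and Wide Norm).** With suitable encoders, Deep Norm and Wide Norm (Pitis et al., 2020) represent every finite quasimetric exactly. They also approximate every continuous quasimetric on a compact space uniformly.

**Relation with Quasipartitions.** The embedding theorem imported by the original proof is a consequence of Theorem 2. Let $\pi_s(x,y)$ indicate that $f_w(x)\le s<f_w(y)$ for some $w$. Each $\pi_s$ is a quasipartition, and the predicted distance is $\int\pi_s\,ds$. Up to scaling, this is a finite convex combination of quasipartitions.

**Relation with Neural Encoders.** The original proof also notes that a network of polynomial size suffices. The same holds here when $\mathcal X$ lies in a Euclidean space. Project onto a line that separates the $n$ points, and interpolate each latent coordinate piecewise linearly. This takes one hidden layer of $n-1$ ReLU units.

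## 4. Related Works

**Quasipartitions and Separators.** The closest work is that of Mémoli et al. (2018), whose bound enters the IQE analysis as Lemma C.5 of Wang and Isola (2022a). We keep two of their ideas: recursing on balanced separators, and charging an edge $a\to b$ to the radii between $d(z,a)$ and $d(z,b)$. An and Filtser (2026) improve their bound to $\mathcal O(t\log n)$, stated in dual form as an integrality gap for directed sparsest cut.

Balanced separators for bounded treewidth go back to Robertson and Seymour (1986). The word *hub* comes from shortest-path labeling (Abraham et al., 2012). Our factor $r(z)$ resembles the stretch analysis of Thorup and Zwick (2005), where the allowed distance to a pivot grows linearly with its level. The new ingredient here is formula (1) and its analysis.

**Latent Quasimetrics.** The encoder $g$ is the asymmetric form of the classical embedding of Fréchet (1910). Liu et al. (2022) proved that a maximum of positive coordinate differences is universal. Wang and Isola (2022b) applied this to IQE-maxmean, Deep Norm and Wide Norm. We claim no novelty for these parts.

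## 5. Discussion

An IQE component counts overlapping intervals only once. An encoder can therefore afford a separate coordinate for every source point, provided that along each edge these coordinates move through a few shared ranges. The hub encoder arranges this, and so proves the full theorem of Wang and Isola with latent dimension $n$.

One logarithm in our bound counts hubs, and the other pays for the discount by rank. The argument does not recover the sharper bound of An and Filtser. We do not know whether distortion $\mathcal O(t\log n)$ is possible with only $n$ coordinates.

## References

- I. Abraham, D. Delling, A. V. Goldberg, and R. F. Werneck. Hierarchical hub labelings for shortest paths. In *European Symposium on Algorithms*, 2012.
- S. An and A. Filtser. Directed low diameter decomposition for structured digraphs. In *APPROX/RANDOM*, 2026. arXiv:2606.31560.
- M. Fréchet. Les dimensions d'un ensemble abstrait. *Mathematische Annalen*, 68:145–168, 1910.
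- C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *Journal of Algorithms*, 53:85–112, 2004.
- B. Liu, Y. Feng, Q. Liu, and P. Stone. Metric residual networks for sample efficient goal-conditioned reinforcement learning. arXiv:2208.08133, 2022.
- F. Mémoli, A. Sidiropoulos, and V. Sridhar. Quasimetric embeddings and their applications. *Algorithmica*, 80(12):3803–3824, 2018.
- S. Pitis, H. Chan, K. Jamali, and J. Ba. An inductive bias for distances: Neural nets that respect the triangle inequality. In *ICLR*, 2020.
- N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7(3):309–322, 1986.
- M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1):1–24, 2005.
- T. Wang and P. Isola. On the learning and learnability of quasimetrics. In *ICLR*, 2022a.
- T. Wang and P. Isola. Improved representation of asymmetrical distances with interval quasimetric embeddings. arXiv:2211.15120, 2022b.

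## Appendix A. Deriving the Hub Encoder From the Fréchet Encoder

This appendix is motivation only and is not used in the proofs.

Suppose we put all the Fréchet coordinates $d(w,\cdot)$ into one component. On an edge $a\to b$, each interval $[d(w,a),d(w,b))$ is short, but its position depends on $w$. On a two-way path with unit edges, the first edge gets length $1$ and the last gets length $n-1$.

For a trip through a hub $z$, the coordinate is $d(w,z)+d(z,x)$, and the first term shifts the interval. Replacing the sum by a maximum makes that term truncate the interval instead. All sources that use $z$ then produce subintervals of $[d(z,a),d(z,b))$.

It remains to handle an edge along which $z$ stops being a hub. By (H2), the new vertex $b$ has higher rank, and we let it serve as its own hub. Its first leg is at most the two old legs added together. One extra unit of rank absorbs this increase, which explains the division by $r(z)$ in (1).

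## Appendix B. Proofs

**Proof (Properties (H1) and (H2)).** We construct ranks and hubs for every graph $G$ with treewidth at most $t$ and fewer than $2^L$ vertices, by induction on $L$. Directions are ignored. There is nothing to do for the empty graph, which covers $L=0$.

Root a tree decomposition with bags of size at most $t+1$. Choose a lowest node whose subtree's bags together contain more than half of the vertices, and let $S$ be its bag. The bags meeting a connected component of $G-S$ form a subtree that avoids the chosen node. They therefore lie either in the subtree of one child or entirely outside the chosen node's subtree. In both cases the component has at most half of the vertices.

Each component has treewidth at most $t$, so the induction applies to it with $L-1$. Add $S$ to all the resulting hub sets. Give each vertex of $S$ rank $L$ and hub set $S$. Then (H1) holds.

For (H2), if $z\in S$ then $z\in H(b)$. Otherwise $a$ and $z$ lie in the same component of $G-S$. Either $b$ lies there too and the induction applies, or $b\in S$ and $r(b)=L>r(z)$. ∎

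**Proof (Theorem 2).**

**Proof for IQE-maxmean.** Take $g_w(x)=d(w,x)$ for $w\in\mathcal X$. With $l=1$ and $\alpha=1$, the prediction is $\max_w\big(d(w,y)-d(w,x)\big)^+$. Every term is at most $d(x,y)$, and the term $w=x$ equals it.

**Proof for IQE-sum.** Write $\hat d(x,y)=\big|\bigcup_w[f_w(x),f_w(y))\big|$ for the prediction. For all $w,z,x$,

$$
d(w,x)\ \le\ d(w,z)+d(z,x)\ \le\ (r(z)+1)\,c_w(z,x).
\tag{2}
$$

*Lower bound.* Since $x\in H(x)$, we have $f_x(x)=0$. Hence $\hat d(x,y)\ge f_x(y)\ge d(x,y)/(L+1)$ by (2).

*Upper bound.* Fix an edge $a\to b$ and a coordinate $w$. Choose $z\in H(a)$ with $f_w(a)=c_w(z,a)$. We claim that $f_w(b)\le c_w(z,b)$. If $z\in H(b)$, this holds by definition. Otherwise $r(b)\ge r(z)+1$ by (H2), so $b\in H(b)$ and (2) give

$$
f_w(b)\ \le\ c_w(b,b)\ =\ \frac{d(w,b)}{r(b)}\ \le\ c_w(z,b).
$$

Therefore

$$
[f_w(a),f_w(b))\ \subseteq\ [c_w(z,a),c_w(z,b))\ \subseteq\ [d(z,a),d(z,b)),
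$$

where the second inclusion is an instance of $[\max(p,q),\max(p,q'))\subseteq[q,q')$.

The last interval has length at most $d(a,b)$, and it depends on $w$ only through $z\in H(a)$. Taking the union over $w$ and using (H1), we get

$$
\hat d(a,b)\le(t+1)L\,d(a,b).
$$

Since $\hat d$ satisfies the triangle inequality, summing along a shortest path from $x$ to $y$ gives $\hat d(x,y)\le(t+1)L\,d(x,y)$. ∎

**Proof (Theorem 3).** The open sets $U_w=\{x:d(x,w)+d(w,x)<\epsilon\}$ cover $\mathcal X$. Let $W$ index a finite subcover, and put

$$
M(x,y)=\max_{w\in W}\big(d(w,y)-d(w,x)\big)^+\le d(x,y).
$$

If $x\in U_w$ with $w\in W$, then

$$
M(x,y)\ \ge\ d(x,y)-d(x,w)-d(w,x)\ >\ d(x,y)-\epsilon.
$$

Let $g(x)$ list the values $d(w,x)/\alpha$ for $w\in W$, padded with zeros to length $m$. This encoder is continuous. The max term of IQE-maxmean equals $M$. The mean term lies between $0$ and $|W|\max d/(\alpha m)$, where $\max d<\infty$ by compactness. For large $m$ the mean term is at most $\epsilon$, so the prediction lies between $d-\epsilon$ and $d+\epsilon$. ∎

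**Proof (Corollary 4).** With $l=1$ and $\alpha=1$, IQE-maxmean is $\max_i q_i^+$, where $q=v-u$. It suffices to realize this function in both families. In each, use the maximum as the final reduction and take any concave activations to be the identity.

- A Deep Norm with last layer $\mathrm{ReLU}(W^+h+Uq)$ realizes it with $W^+=0$ and $U=I$.
- A Wide Norm with components $\|W_i\,\mathrm{ReLU}(q,-q)\|_2$ realizes it when $W_i$ selects the coordinate $q_i^+$. ∎
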